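# Rebracketing Compositions of Probability Measures: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

The operator of composition of probability measures is not associative. The central identity of (Jiroušek 1997), Theorem 1 of that paper, says that the brackets in $(P_1\triangleright P_2)\triangleright P_3$ can still be moved if the inner operator is modified. Both the original proof and its simplification in (Jiroušek 2000) evaluate a marginal of the modified composition by a double summation.

We show that this marginal need not be known. The identity follows from one factorization and a two-line lemma, and measures with zeros are covered by the same argument. As a separate application, the lemma gives a self-contained proof of the two theorems on local computations from the 1997 paper.

## 1 NOTATION

Let $V$ be a finite index set and let $\mathbf X_i$, $i\in V$, be nonempty finite sets. For $K\subseteq V$, write $\mathbf X_K=\times_{i\in K}\mathbf X_i$, and write $\Pi^{(K)}$ for the set of probability measures on $\mathbf X_K$. All functions below are nonnegative. Products and quotients are taken pointwise, and a quotient with zero denominator is $0$.

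For a function $g$ on $\mathbf X_K$ and any $J\subseteq V$, the *marginal* $g^{(J)}$ is the function on $\mathbf X_{J\cap K}$ obtained by summing over the coordinates in $K\setminus J$. Two rules are immediate:

$$(fg)^{(J)}=f\,g^{(J)}\quad\text{if all coordinates of $f$ lie in $J$},\tag{1}$$

$$\frac{g\,g^{(J)}}{g^{(J)}}=g.\tag{2}$$

The first is distributivity. The second holds because $g$ vanishes wherever its marginal does.

For $P\in\Pi^{(J)}$ and a function $Q$ on $\mathbf X_K$, the *right* and *left compositions* are given by

$$P\triangleright Q=Q\triangleleft P=\frac{PQ}{Q^{(J)}}.$$

This formula always yields a function. We call the composition *defined* if $P$ vanishes wherever $Q^{(J)}$ does. For a probability measure $Q$, this is exactly the dominance condition $P^{(J\cap K)}\ll Q^{(J\cap K)}$ of (Jiroušek 1997). Operands more general than probability measures are also considered in (Malvestuto 2014).

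By (1), a defined composition satisfies

$$(P\triangleright Q)^{(J)}=P,\tag{3}$$

and so it belongs to $\Pi^{(J\cup K)}$. A chain without brackets is read from the left, and it is defined if each of its steps is.

## 2 A BASIC PROPERTY

The next assertion recognizes a composition without evaluating its denominator. It is a one-sided form of the classical factorization criterion for conditional independence (Dawid 1979, Lauritzen 1996), and we claim no novelty for it.

**Lemma 1.** Let $W\in\Pi^{(J\cup K)}$ satisfy $W=fg$, where $f$ is a function on $\mathbf X_J$ and $g$ is a function on $\mathbf X_K$. Then $W^{(J)}\triangleright g$ is defined and equals $W$.

*Proof.*
By (1), $W^{(J)}=fg^{(J)}$, which vanishes wherever $g^{(J)}$ does. By (2), $W^{(J)}\triangleright g=fg^{(J)}g/g^{(J)}=fg$. □

## 3 REBRACKETING OF ITERATED COMPOSITIONS

Let $P_i\in\Pi^{(K_i)}$ for $i=1,2,3$, and put $A=(K_1\setminus K_2)\cap K_3$. The modified operator of (Jiroušek 1997), later named *anticipating*, is

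$$P_2\circledcirc_{K_1}P_3=\bigl(P_3^{(A)}P_2\bigr)\triangleright P_3 .$$

**Theorem 1.** Suppose that $P_1\triangleright P_2\triangleright P_3$ is defined. Then the composition of $P_1$ with the function $P_2\circledcirc_{K_1}P_3$ is defined, and

$$P_1\triangleright P_2\triangleright P_3=P_1\triangleright(P_2\circledcirc_{K_1}P_3)=(P_2\circledcirc_{K_1}P_3)\triangleleft P_1 .$$

*Proof.*
Put $W=P_1\triangleright P_2\triangleright P_3$. Using (3) twice gives $W^{(K_1)}=P_1$. Using (2) to insert $P_3^{(A)}$ gives

$$W=\frac{P_1P_2P_3}{P_2^{(K_1)}P_3^{(K_1\cup K_2)}}
=\frac{P_1}{P_2^{(K_1)}P_3^{(A)}}\cdot\frac{P_3^{(A)}P_2P_3}{P_3^{(K_1\cup K_2)}}.$$

The first factor is a function on $\mathbf X_{K_1}$. The second is $P_2\circledcirc_{K_1}P_3$, because $(A\cup K_2)\cap K_3=(K_1\cup K_2)\cap K_3$. Lemma 1 with $J=K_1$ now gives definedness and the first equality. The second equality is the definition of $\triangleleft$. □

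The proof of the main theorem is complete. The rest of this section comments on it.

The earlier proofs (Jiroušek 1997, 2000) start from the right-hand side and evaluate its denominator. Most of their length goes into a summation over $\mathbf X_{K_2\setminus K_1}$ and $\mathbf X_{K_3\setminus(K_1\cup K_2)}$ that amounts to

$$(P_2\circledcirc_{K_1}P_3)^{(K_1)}=P_3^{(A)}P_2^{(K_1)}.\tag{4}$$

The result is then substituted back and cancelled. The 2000 proof also assumes that all compositions involved are defined. The theorem reappears in the survey (Jiroušek 2011), whose proof, as we recall it, likewise passes through this denominator; we have not compared that text line by line.

Marginalization rules can shorten the derivation of (4), but the proof above omits this step altogether, and it needs no separate check of dominance. It even applies when (4) is false, as the following example shows.

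**Example**

Let $K_1=K_2=K_3=\{1\}$ and $\mathbf X_1=\{0,1\}$, and take

$$P_1=P_3=(1,0),\qquad P_2=(\tfrac12,\tfrac12).$$

The chain $P_1\triangleright P_2\triangleright P_3$ is defined and equals $(1,0)$. Here $A=\emptyset$, and the inner composition $P_2\circledcirc_{K_1}P_3=P_2\triangleright P_3$ violates the dominance condition. Its formula yields the function $(\frac12,0)$. Thus (4) fails, while $P_1\triangleright(\frac12,0)=(1,0)$, as Theorem 1 asserts. ◇

So the hypothesis of the 1997 theorem does not force the *inner* composition to be defined. That theorem has to be read either with this as a tacit assumption, or with the inner composition standing for its formula. Theorem 1 proves it under both readings. If a probability measure is wanted in all cases, $P_2\circledcirc_{K_1}P_3$ may be divided by its total mass. The mass is positive because this function is a factor of $W$, and the constant cancels in the outer composition.

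The hypothesis can also be placed on the other side of the identity.

**Corollary 1.** If both compositions in $P_1\triangleright(P_2\circledcirc_{K_1}P_3)$ are defined, then so is $P_1\triangleright P_2\triangleright P_3$, and the two measures are equal.

*Proof.*
Let $P_1(x)>0$. Then $P_2\circledcirc_{K_1}P_3$ is positive at some point agreeing with $x$ on $K_1$, so $P_3^{(A)}(x)>0$ and $P_2^{(K_1)}(x)>0$. Hence $P_1\triangleright P_2$ is defined. If also $P_2(x)>0$, then $P_3^{(K_1\cup K_2)}(x)>0$, since the inner composition is defined. Hence the whole chain is defined, and Theorem 1 applies. □

## 4 LOCAL COMPUTATIONS IN GRAPH MODELS

Theorems 3 and 4 of (Jiroušek 1997) express the method of (Lauritzen, Spiegelhalter 1988) in terms of compositions. We now derive them from Lemma 1 as well.

A sequence of measures is *perfect* if, for each initial segment, the chain of right compositions and the chain of left compositions are defined and equal. For sets $M_1,\dots,M_m$ write $H_k=M_1\cup\dots\cup M_k$. These sets have the *running intersection property* if for every $k>1$ there is $\ell<k$ with $M_k\cap H_{k-1}\subseteq M_\ell$.

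The following assertion is the familiar elimination of a leaf of a junction tree.

**Lemma 2.** Let $M_1,\dots,M_m$ have the running intersection property, and let $U\subseteq H_m$. If $W\in\Pi^{(U)}$ is a product of functions on $\mathbf X_{M_1\cap U},\dots,\mathbf X_{M_m\cap U}$, then for $k=2,\dots,m$

$$W^{(H_k)}=f_k\,W^{(M_k)}$$

for some function $f_k$ on $\mathbf X_{H_{k-1}\cap U}$.

*Proof.*
We use induction on $m$, the case $m=1$ being empty. Write $W=gh$, where $h$ is the last factor and $g$ is the product of the others. By (1), $W^{(M_m)}=g^{(M_m)}h$, so by (2) we may take $f_m=g/g^{(M_m)}$.

Again by (1), $W^{(H_{m-1})}=g\,h^{(H_{m-1})}$. The coordinates of $h^{(H_{m-1})}$ lie in some $M_\ell$ with $\ell<m$, so it can be merged with the $\ell$-th factor. The induction hypothesis for $W^{(H_{m-1})}$ gives the cases $k<m$. □

Let $P_i\in\Pi^{(K_i)}$ for $i=1,\dots,n$, and put

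$$U_i=K_1\cup\dots\cup K_i,\qquad Q_i=P_1\triangleright\dots\triangleright P_i .$$

Assume that $U_n=V$ and that $Q_n$ is defined. Let $L_1,\dots,L_m\subseteq V$ have the running intersection property, and let indices $b(i)$ be given with $K_i\subseteq L_{b(i)}$.

**Procedure** (Jiroušek 1997)

Start with $R_{(1,j)}=P_1^{(L_j)}$ for all $j$. For each $i=2,\dots,n$, choose an ordering $L_{j_1},\dots,L_{j_m}$ that has the running intersection property and begins with $j_1=b(i)$.[^1] Set

$$R_{(i,j_1)}=R_{(i-1,j_1)}\triangleright P_i,$$

$$R_{(i,j_k)}=R_{(i-1,j_k)}\triangleleft R_{(i,j_\ell)}^{(L_{j_k}\cap L_{j_\ell})}\qquad(k=2,\dots,m),$$

where $\ell<k$ is an index supplied for $k$ by the running intersection property. ◇

[^1]: The existence of such an ordering is standard. Link each $L_k$, $k>1$, to an earlier set supplied by the running intersection property. In the resulting tree, the sets containing any given element form a connected subtree. Root the tree at $L_{b(i)}$ and list parents before children. The path from a set to any earlier one passes through its parent, which therefore contains their intersection.

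**Theorem 2.** All compositions in the Procedure are defined, and

1. $R_{(i,j)}=Q_i^{(L_j)}$ for all $i$ and $j$;
2. the sequence $R_{(n,1)},\dots,R_{(n,m)}$ is perfect, and $R_{(n,1)}\triangleright\dots\triangleright R_{(n,m)}=Q_n$.

*Proof.*
For $i>1$ we have $Q_i=c_iQ_{i-1}$, where $c_i=P_i/P_i^{(U_{i-1})}$ is a function on $\mathbf X_{K_i}$. Thus Lemma 2 applies to each $Q_i=P_1c_2\cdots c_i$, for every ordering of the sets $L_j$ with the running intersection property.

Assertion 1 holds for $i=1$ by construction. Assume it for $i-1$, write $M_k=L_{j_k}$, and use induction on $k$.

**(a)** Let $k=1$. Since $K_i\subseteq M_1$, the composition $Q_{i-1}^{(M_1)}\triangleright P_i$ has the same denominator and the same dominance condition as $Q_{i-1}\triangleright P_i$. It is therefore defined, and it equals $c_iQ_{i-1}^{(M_1)}$, which is $Q_i^{(M_1)}$ by (1).

**(b)** Let $k>1$, and put $S=M_k\cap H_{k-1}=M_k\cap M_\ell$. By (1) and Lemma 2,

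$$Q_i^{(H_k)}=c_i\,Q_{i-1}^{(H_k)}=c_if_k\,Q_{i-1}^{(M_k)},$$

where $c_if_k$ is a function on $\mathbf X_{H_{k-1}\cap U_i}$. One more use of (1) gives

$$Q_i^{(M_k)}=(c_if_k)^{(M_k)}\,Q_{i-1}^{(M_k)}.$$

The first factor is a function on $\mathbf X_{S\cap U_i}$. By Lemma 1 and the two induction hypotheses,

$$Q_i^{(M_k)}=Q_i^{(S)}\triangleright Q_{i-1}^{(M_k)}=R_{(i-1,j_k)}\triangleleft R_{(i,j_\ell)}^{(S)},$$

and this composition is defined. This proves assertion 1.

**(c)** Now take the original ordering $M_k=L_k$. Lemmas 2 and 1 give the defined compositions

$$Q_n^{(H_k)}=Q_n^{(H_{k-1})}\triangleright Q_n^{(L_k)}\qquad(k=2,\dots,m).$$

The two operands have the same marginal on their common coordinates, so $\triangleright$ may be replaced by $\triangleleft$. By assertion 1 and induction on $k$, both chains formed from $R_{(n,1)},\dots,R_{(n,k)}$ are defined and equal $Q_n^{(H_k)}$. Since $H_m=V$, assertion 2 follows. □

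Assertions 1 and 2 contain Theorems 3 and 4 of (Jiroušek 1997), respectively. The assumption made there that $P_1,\dots,P_n$ is perfect was not needed. Nor was the uniqueness theorem for factorizing measures with equal marginals (Hájek et al. 1992), on which the original proof of Theorem 4 rests.

## 5 CONCLUSIONS

The operators, the identity and the Procedure are due to Jiroušek, and the factorization criterion is classical. The contribution of this note is to apply the criterion directly to the iterated composition. That measure has marginal $P_1$, and it differs from $P_2\circledcirc_{K_1}P_3$ by a factor depending only on the coordinates in $K_1$. These two facts already give the identity, so the summation that occupies most of the 1997 and 2000 proofs can be dropped.

### References

Dawid, A.P. (1979). Conditional independence in statistical theory. *J. Roy. Stat. Soc. Ser. B*, 41, pp. 1–31.

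Hájek, P., Havránek, T. and Jiroušek, R. (1992). *Uncertain Information Processing in Expert Systems*. CRC Press, Boca Raton.

Jiroušek, R. (1997). Composition of probability measures on finite spaces. In: *Proc. 13th Conf. on Uncertainty in Artificial Intelligence*, pp. 274–281. arXiv:1302.1551.

Jiroušek, R. (2000). Marginalization in composed probabilistic models. In: *Proc. 16th Conf. on Uncertainty in Artificial Intelligence*, pp. 301–308. arXiv:1301.3866.

Jiroušek, R. (2011). Foundations of compositional model theory. *Int. J. General Systems*, 40, pp. 623–678.

Lauritzen, S.L. (1996). *Graphical Models*. Clarendon Press, Oxford.

Lauritzen, S.L. and Spiegelhalter, D.J. (1988). Local computations with probabilities on graphical structures and their application to expert systems. *J. Roy. Stat. Soc. Ser. B*, 50, pp. 157–224.

Malvestuto, F.M. (2014). Equivalence of compositional expressions and independence relations in compositional models. *Kybernetika*, 50, pp. 322–362.
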